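\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Correlated Packet Dropping for Efficient Operation of Fixed-Route Networks with Selfish Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single router that sees only its total arrival rate can steer identical selfish users to a nearly optimal Nash Equilibrium (NE) by dropping packets at random. We ask whether a network of such routers can do the same. We use a fluid model with fixed routes, in which a user that can get nothing through stays silent.

We first show that independent, RED-like dropping fails with just two routers. No continuous monotone dropping functions guarantee, for all populations, an NE and a bounded Price of Anarchy (PoA). We then propose a \emph{fuse}: once per frame each link draws a random threshold, and if its input exceeds the threshold it drops everything until the frame ends. The routers need a common clock, one shared random number per frame, and bounds on the size of the network and the population. For throughput-maximizing users, any network and any $\alpha\ge1$, suitable fuses give a unique NE that is arbitrarily close to the $\alpha$-fair allocation and has arbitrarily small loss. More generally, fuses implement an objective $\sum_iu(x_i)$ in all networks, at equilibria where utilities are differentiable, if and only if $1/(s\,(u')^{-1}(s))$ is completely monotone. For users with heterogeneous throughput-delay tradeoffs and known optimal link loads, the PoA in a fixed network tends to $1$ as the population grows. Finally, when rates are estimated by counting packets, logarithmically many bits per link preserve near $\alpha$-fairness at all sufficiently exact equilibria with delivery ratios above a chosen positive level.
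\end{abstract}

\section{Introduction}

A sender that ignores congestion usually does better than one that backs off. The standard remedies are to make routers tell flows apart, as in fair queueing, or to charge money. Both are costly to deploy. It is therefore of interest to know what can be done by \emph{oblivious} routers, which see only their total input and treat all packets alike.

For one router the answer is encouraging. Gai, Liu and Krishnamachari \cite{GLK} showed that a steep linear dropping function, similar to Random Early Detection (RED) \cite{RED}, places identical users of an M/M/1 queue at an equilibrium arbitrarily close to the social optimum. They left open the cases of several routers and of heterogeneous users. Their simulations also showed that errors in rate estimation limit the efficiency of the scheme.

In this work we take up the network problem. Our first result is that their approach cannot be extended, even to two links. To deter many users, a router must cut its output sharply when its input grows. A user that sends more to the first router therefore \emph{relieves} the second one, and is rewarded there. We turn this effect into a lower bound for all continuous monotone dropping functions.

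Our main result is that the obstacle disappears when drops are correlated. Dropping with a load-dependent probability amounts to comparing the load with a random threshold drawn afresh for each packet. We draw the threshold once per frame instead, and call the resulting device a fuse. A user then affects other routers only in frames in which its own route is cut, so it gains nothing from these side effects. For users who maximize throughput, the game has a unique NE, and this NE solves the network utility maximization problem of \cite{KMT} to any desired accuracy. No router knows the routes or identifies a flow, packets carry no labels, and nobody pays.

Which objective is maximized depends on how the thresholds of different links are correlated. Independent thresholds give proportional fairness. A common random shift gives $\alpha$-fairness for any $\alpha>1$, and hence max-min fairness in the limit. Under a differentiability condition we determine exactly which objectives can be obtained. In particular, $\alpha$-fairness with $\alpha<1$ cannot.

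The rest of the paper proceeds as follows. Section \ref{s:rel} reviews earlier work, and Sections \ref{s:model} and \ref{s:welfare} give the model. Section \ref{s:ind} shows that independent dropping fails. Section \ref{s:fuse} presents the fuse scheme. Sections \ref{s:br} to \ref{s:dyn} establish its potential function, its unique NE and the convergence of best responses. Section \ref{s:char} characterizes the implementable objectives. Sections \ref{s:delay} and \ref{s:est} treat delay-sensitive users and rate estimation, and Section \ref{s:end} concludes.

\section{Related Work}\label{s:rel}

The closest works are \cite{GLK} and the paper of Dutta, Goel and Heidemann \cite{DGH}, who designed oblivious dropping rules with efficient equilibria for users who maximize throughput. Both concern a single router. We know of no earlier oblivious scheme whose equilibria are proved efficient and fair in general networks.

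Shenker \cite{Shenker} studied the incentives created by fair-share service, and Godfrey \textit{et al.} \cite{GSZS} proved incentive compatibility in networks with priority or weighted fair queueing. Gao, Jain and Schulman \cite{GJS} penalize the heaviest flow, and Stoica, Shenker and Zhang \cite{CSFQ} let edge routers write rates into packets. All these schemes distinguish flows. Das \textit{et al.} \cite{Das} showed that \emph{enforcing} max-min fairness requires per-flow state. Our results do not conflict with theirs, since we obtain fairness only at equilibrium.

Kelly, Maulloo and Tan \cite{KMT} developed network utility maximization, and Mo and Walrand \cite{MW} introduced $\alpha$-fairness. Our potential function is a relaxed objective of the kind used in \cite{KMT}, where senders follow a prescribed algorithm. Strategic users were treated with payments by Johari and Tsitsiklis \cite{JT} and by Yang and Hajek \cite{YH}. Much of this literature neglects the difference between the traffic sent towards a link and the traffic that reaches it. Andrews and Slivkins \cite{AS} showed that this difference matters for stability. We show that it is decisive for incentives.

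Two of our ingredients are classical. Nash \cite{Nash} selected his bargaining solution by making the feasibility of demands random, and our scheme for proportional fairness is a link-by-link version of that idea. The way we correlate thresholds is the frailty construction of Marshall and Olkin \cite{MO}. Our necessary condition is an analogue of Kimberling's theorem \cite{Kim} on the associated copulas.

\section{Problem Formulation}\label{s:model}

There are $L$ links and $m$ users. Link $l$ has service rate $\mu_l$. User $i$ has a fixed route $r_i$, which is a nonempty sequence of at most $h$ distinct links, and chooses a constant sending rate $\lambda_i\ge0$. The topology is arbitrary. The \emph{offered load} of link $l$ is
\[
\Lambda_l=\sum_{i:\,l\in r_i}\lambda_i .
\]
The actual input of the link may be smaller because of upstream drops.

Except in Section \ref{s:est} we use a fluid model, as in \cite{GLK}. Each link knows its current input rate exactly, changes in rate propagate instantly, and a link that is carrying rate $T$ has delay $1/(\mu_l-T)$.

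Let $x_i$ be the mean rate at which the packets of user $i$ are delivered, and let $D_i$ be their mean end-to-end delay. The utility of user $i$ is
\begin{equation}
U_i=x_iD_i^{-\theta_i},\qquad \theta_i\ge0,
\end{equation}
with $U_i=0$ if $x_i=0$. For $\theta_i>0$ this is an increasing function of the ``power'' $x_i^{1/\theta_i}/D_i$ used in \cite{GLK}. For $\theta_i=0$ it is the throughput, as in \cite{DGH}, and we call the user \emph{greedy}.

All equilibria are pure. We adopt one tie-breaking convention: \emph{a user whose utility is zero at every rate sends nothing.} Without it, any scheme that drops everything under heavy overload has trivial equilibria in which two users flood a link.

\section{Social Welfare and Price of Anarchy}\label{s:welfare}

\subsection{Sum-log-utility}
Our first measure of welfare is the geometric mean $(\prod_iU_i)^{1/m}$. The \emph{ratio} of an NE is the supremum of the welfare achievable without dropping, divided by the welfare of that NE. The PoA is the supremum of the ratios of all NE. For a common $\theta>0$, the sum-log PoA of \cite{GLK} is ours raised to the power $m/\theta$.

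\subsection{General fairness objectives}
For greedy users we consider a wider class. An \emph{objective} is a function $u$ on $(0,\infty)$ whose derivative is continuous and decreases strictly from $\infty$ to $0$. The operator fixes load limits $c_l<\mu_l$, and we choose units so that $1\le c_l\le C$. The optimal allocation $x^*$ is the unique solution of
\begin{equation}\label{e:num}
\max\ \sum_iu(x_i)\qquad\text{s.t.}\quad\sum_{i:\,l\in r_i}x_i\le c_l\quad\forall l .
\end{equation}
A feasible allocation $x$ is \emph{$\epsilon$-optimal} if
\[
\sum_iu(e^{\epsilon}x_i)\ge\sum_iu(e^{-\epsilon}x_i^*).
\]
By compactness and the uniqueness of $x^*$, such allocations converge to $x^*$ as $\epsilon\to0$.

The $\alpha$-fair objective has $u'(x)=x^{-\alpha}$. The case $\alpha=1$ is proportional fairness, and $\alpha\to\infty$ gives max-min fairness \cite{MW}. For this objective we measure welfare by the power mean of order $1-\alpha$ of the throughputs. If every NE is $\epsilon$-optimal, then $PoA\le e^{2\epsilon}$.

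With each objective we associate the functions
\begin{equation}
f(s)=\frac1{(u')^{-1}(s)},\qquad g(s)=\frac{f(s)}s,\qquad \psi(s)=\int_0^sg(t)\,dt .
\end{equation}
The function $f$ is continuous and increases strictly from $0$ to $\infty$. Recall that $g$ is \emph{completely monotone} if $(-1)^kg^{(k)}\ge0$ for all $k\ge0$. For $\alpha$-fairness, $f(s)=s^{1/\alpha}$ and $\psi=\alpha f$, and $g$ is completely monotone exactly when $\alpha\ge1$.

\section{Independent Packet Dropping}\label{s:ind}

The direct extension of \cite{GLK,DGH} lets a link with input $y$ keep each packet independently with probability $q_l(y)$. We call $q_l$ \emph{admissible} if it is continuous and nonincreasing and $yq_l(y)\le\mu_l$ for all $y$.

Consider two links with $\mu_1=\mu_2=1$, and users with a common exponent $\theta\ge0$. Class 1 uses link 1, class 2 uses link 2, and class 0 uses link 1 and then link 2. Let $\mathcal P(n,\omega)$ be the population with $n$ users in each of classes 0 and 1, and $\omega n$ users in class 2. Welfare is the geometric mean.

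\begin{theorem}\label{t:neg}
Fix $\theta\ge0$. Let $\gamma=\min\{1,\theta\}$ if $\theta>0$, and $\gamma=1$ if $\theta=0$.

(a) If $q_1,q_2$ are admissible and $q_2$ is differentiable, then every NE of $\mathcal P(n,1)$ has ratio $\Omega(n^{\gamma/3})$. The implied constant depends only on $\theta$, so this holds even if $q_1,q_2$ are tuned to the population.

(b) For every $R$ there is an $M$ such that, for all admissible $q_1,q_2$, some population of at most $M$ users either has no NE or has $PoA>R$.
\end{theorem}

Consider an NE with positive utilities, and let $y_l$ be the input of link $l$. Write $T_l(y)=yq_l(y)$ and $d_l(y)=1/(1-T_l(y))$. Delay factors are omitted throughout when $\theta=0$. Define
\[
G(t)=\frac{q_2(y_2+t)\,d_2(y_2+t)^{-\theta}}{q_2(y_2)\,d_2(y_2)^{-\theta}} .
\]
A class 2 user with rate $z>0$ is playing a best response if and only if
\begin{equation}\label{e:content}
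(1+t/z)\,G(t)\le1\qquad\forall\,t>-z .
\end{equation}
The next lemma says that link 2 cannot reward a reduction of its input by much, since otherwise a class 0 user would collect the reward by overloading link 1.

\begin{lemma}\label{l:neg}
Let $\Gamma=(4^{1+\theta}R)^{2+\omega}$ and $K=\max\{2\Gamma,\,1+\theta\Gamma^{1/\theta}\}$, with $K=2\Gamma$ if $\theta=0$. If $n>K$, then every NE of $\mathcal P(n,\omega)$ with ratio at most $R$ satisfies
\[
G(-t)\le(1-Kt/y_2)^{-1}\qquad\text{for }0<t<y_2/K .
\]
\end{lemma}
\begin{IEEEproof} See Appendix \ref{a:neg}. \end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t:neg}]
(a) Take an NE with finite ratio $R$, and let $b\le y_2/n$ be the smallest rate in class 2. By (\ref{e:content}), $-G'(0)=1/b\ge n/y_2$. If $n>K$, Lemma \ref{l:neg} gives $-G'(0)\le K/y_2$, a contradiction. Hence $K\ge n$, and the claim follows from $\Gamma=(4^{1+\theta}R)^3$.

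(b) Choose an integer $\omega$ with $4^{-1-\theta}(\omega/2)^{1/6}>R$, an even $n\ge2K$, and $M=(2+\omega)n$. We are done unless $\mathcal P(n,\omega)$ has an NE with ratio at most $R$. In that NE, let $B$ be the total rate of class 2 and $b$ its smallest rate.

Replace class 2 by $n$ users, half with rate $B/(\omega n)$ and half with rate $(2-1/\omega)B/n$. All loads are unchanged, so classes 0 and 1 still play best responses. Both new rates lie in $[b,y_2/K]$. They satisfy (\ref{e:content}) for $t>0$ because $b$ does, and for $t<0$ by Lemma \ref{l:neg}. We have thus obtained an NE of $\mathcal P(n,1)$.

In this NE the geometric mean of the class 2 utilities is at most $\sqrt{2/\omega}/n$, and that of each other class is at most $1/n$. Giving every user rate $1/(4n)$ without dropping yields utilities of at least $4^{-1-\theta}/n$. So the ratio is at least $4^{-1-\theta}(\omega/2)^{1/6}>R$.
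\end{IEEEproof}

\section{A Correlated Packet Dropping Scheme}\label{s:fuse}

\begin{definition}
In a \emph{fuse scheme}, time is divided into frames common to all links. At the start of each frame all fuses are intact, and \emph{ratings} $(\Theta_1,\dots,\Theta_L)$ are drawn from a fixed joint distribution, independently of the past and unseen by the users. A link with an intact fuse drops nothing. When the input of link $l$ exceeds $\Theta_l$, its fuse blows, and the link drops all packets until the frame ends.
\end{definition}

The fuses act simultaneously, and the traffic passed during their reaction time is neglected until Section \ref{s:est}. Thus at the start of a frame each link sees its offered load, and afterwards inputs can only fall. Consequently
\begin{equation}\label{e:fuse}
x_i=\lambda_i\Pr\{\Theta_l\ge\Lambda_l\ \ \forall l\in r_i\}.
\end{equation}

Let $u$ be an objective for which $g$ is completely monotone and $\psi$ is finite. Then $\psi$ is a Bernstein function with $\psi(0)=0$. Hence for every $N>0$ there is a random variable $V\ge0$ with
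\begin{equation}\label{e:V}
\E\,e^{-sV}=e^{-\psi(s)/N}\qquad\forall s\ge0
\end{equation}
\cite[Theorem 5.2]{SSV}. Since $g$ is nonincreasing, $\psi(s)\ge f(s)\to\infty$, so $V>0$ almost surely. For proportional fairness $V=1/N$, and no shared randomness is needed. For $\alpha>1$, $V$ is a positive stable variable of index $1/\alpha$.

\begin{algorithm}
\caption{Ratings for the Fuse Scheme}\label{alg}
\textbf{Input:} the objective $u$, the limits $c_l$, the bounds $L,h,C$, an upper bound $M$ on the number of users, and an accuracy $\zeta\in(0,1/8]$.
\begin{algorithmic}[1]
\State Set $\bar p=\max\{1,u'(1/(4M))\}$.
\State Pick any $N\ge1$ such that
\begin{equation}\label{e:N}
e^{N\zeta/2}\ge u'\Big(\frac{\zeta}{4M}\Big),\qquad LCe^{-N\zeta}\le\zeta u'(2C),\qquad\psi(h\bar p)\le\zeta N .
\end{equation}
\State In each frame, draw one $V$ according to (\ref{e:V}), common to all links.
\State Each link $l$ independently draws an exponential variable $\xi_l$ of mean $1$ and sets
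\[
\widetilde\Theta_l=c_l-\zeta+\frac1N\log\frac{\xi_l}V,\qquad\Theta_l=\min\{c_l,\widetilde\Theta_l\}.
\]
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} specifies our scheme. It uses neither the routes nor the actual number of users, and no link ever carries more than $c_l$. For $\alpha$-fairness one can take $N=O\big(\frac\alpha\zeta(Mh+\log\frac{LC}\zeta)\big)$. We denote by $G_u$ the resulting game among $m\le M$ greedy users.

\section{Best Response Function and Potential}\label{s:br}

For a profile $\lambda$ define
\[
p_l=e^{N(\Lambda_l-c_l+\zeta)},\qquad s_i=\sum_{l\in r_i}p_l,\qquad Q_i=e^{-\psi(s_i)/N},
\]
and
\begin{equation}
\Phi(\lambda)=\sum_iu(\lambda_i)-\frac1N\sum_lp_l .
\end{equation}
The function $\Phi$ is strictly concave. Apart from the cutoff at $c_l$, it is a best-response potential in the sense of \cite{Voor}, although $u$ appears in no user's utility.

\begin{lemma}\label{l:br}
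If $\Lambda_l\le c_l$ for all $l\in r_i$, then $x_i=\lambda_iQ_i$. Otherwise $x_i=0$. Moreover,
\begin{equation}\label{e:der}
\frac{\partial\log(\lambda_iQ_i)}{\partial\lambda_i}=\frac1{\lambda_i}-f(s_i).
\end{equation}
For fixed $\lambda_{-i}$, the function $\lambda_iQ_i$ has a unique maximizer, namely the solution of $\partial\Phi/\partial\lambda_i=u'(\lambda_i)-s_i=0$.
\end{lemma}
\begin{IEEEproof}
We have $\widetilde\Theta_l\ge\Lambda_l$ if and only if $\xi_l\ge Vp_l$. Given $V$, this happens on all of $r_i$ with probability $e^{-Vs_i}$. The first claim follows from (\ref{e:fuse}) and (\ref{e:V}).

Since $\partial s_i/\partial\lambda_i=Ns_i$, the derivative of $\psi(s_i)/N$ is $s_ig(s_i)=f(s_i)$, which proves (\ref{e:der}). The right-hand side of (\ref{e:der}) decreases strictly from $\infty$ to $-\infty$, and it vanishes exactly when $u'(\lambda_i)=s_i$.
\end{IEEEproof}

\section{Uniqueness and Efficiency of NE}\label{s:ne}

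\begin{theorem}\label{t:main}
Let $g$ be completely monotone and $\psi$ finite. For every network and every population of at most $M$ greedy users, $G_u$ has a unique NE $\lambda^\circ$, the maximizer of $\Phi$. At $\lambda^\circ$, each user loses at most a fraction $\zeta$ of its packets, and the throughputs are $5\zeta$-optimal. In particular, $PoA\le e^{10\zeta}$ for $\alpha$-fairness with any $\alpha\ge1$.
\end{theorem}

We first prove a lemma, with some slack that will be useful later.

\begin{lemma}\label{l:kkt}
(a) If $\lambda_if(s_i)\le e^\zeta$ for all $i$, then $p_l\le\bar p$ and $\Lambda_l<c_l$ for all $l$, and $Q_i\ge e^{-\zeta}$ for all $i$.

(b) If also $\lambda_if(s_i)\ge e^{-\zeta}$ for all $i$, then $\sum_iu(e^\zeta\lambda_i)\ge\sum_iu(e^{-5\zeta}x_i^*)$.
\end{lemma}
\begin{IEEEproof}
Put $z_i=1/f(s_i)$, so that $u'(z_i)=s_i$ and $z_i\ge e^{-\zeta}\lambda_i$.

(a) If $p_l>1$, then $\Lambda_l>c_l-\zeta\ge7/8$. Some user of link $l$ then has $z_i\ge1/(4M)$, and so $p_l\le s_i\le\bar p$. Thus $p_l\le\bar p$ always. By (\ref{e:N}) we have $\bar p<e^{N\zeta}$, so $\Lambda_l<c_l$. Also $\psi(s_i)\le\psi(h\bar p)\le\zeta N$.

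(b) Let $y=e^{-\zeta}(1-3\zeta)x^*\ge e^{-5\zeta}x^*$. By concavity,
\[
\sum_i\big(u(y_i)-u(z_i)\big)\le\sum_is_i(y_i-z_i)\le e^{-\zeta}\sum_lp_l\big((1-3\zeta)c_l-\Lambda_l\big).
\]
If $\Lambda_l\ge c_l-2\zeta$, the $l$th term is at most $-\zeta p_lc_l$, because $c_l\ge1$. Otherwise $p_l\le e^{-N\zeta}$, and the term is at most $-\zeta p_lc_l+Ce^{-N\zeta}$. Since $z_1\le e^\zeta\lambda_1\le2C$, we have $\sum_lp_lc_l\ge s_1\ge u'(2C)$. By (\ref{e:N}) the whole sum is nonpositive. The claim now follows from $z_i\le e^\zeta\lambda_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t:main}]
The function $\Phi$ tends to $-\infty$ at infinity, and $u'(0+)=\infty$. So $\Phi$ has a unique maximizer $\lambda^\circ$, which is positive and satisfies $\lambda_i^\circ f(s_i)=1$ for all $i$. By Lemma \ref{l:kkt}(a), $x_i=\lambda_iQ_i$ at $\lambda^\circ$. Since $x_i\le\lambda_iQ_i$ everywhere, Lemma \ref{l:br} shows that $\lambda^\circ$ is an NE. The bounds on loss and welfare follow from Lemma \ref{l:kkt} and $x_i\ge e^{-\zeta}\lambda_i^\circ$.

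Conversely, let $\lambda$ be an NE. If some $\Lambda_l>c_l$, then a user of link $l$ sends at a positive rate and receives nothing, which our convention excludes. So $\Lambda_l\le c_l$ for all $l$. No user gains by lowering its rate, so (\ref{e:der}) gives $\lambda_if(s_i)\le1$ for all $i$. By Lemma \ref{l:kkt}(a), every $\Lambda_l<c_l$. Small increases therefore do not reach the cutoff, which forces $\lambda_i>0$ and $\lambda_if(s_i)=1$. Hence $\nabla\Phi(\lambda)=0$ and $\lambda=\lambda^\circ$.
\end{IEEEproof}

\section{Best Response Dynamics and Convergence}\label{s:dyn}

\begin{theorem}\label{t:dyn}
In $G_u$, start from any profile with $\Lambda_l\le c_l-\zeta$ for all $l$, such as the empty network. Let the users switch to best responses one at a time, in any order in which each user moves infinitely often. Then the rates converge to $\lambda^\circ$.
\end{theorem}
\begin{IEEEproof}
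We first show that the cutoff is never reached. Call a rate \emph{large} if it is at least $\zeta/(4M)$. We claim that the large rates on each link $l$ always sum to at most $c_l-\zeta/2$, and hence that $\Lambda_l\le c_l-\zeta/4$.

Let user $i$ move to the maximizer $z$ of $\lambda_iQ_i$. If $z$ is not large, the claim is preserved. If $z$ is large, then $p_l\le u'(z)\le e^{N\zeta/2}$ for $l\in r_i$. So $\Lambda_l\le c_l-\zeta/2$ on $r_i$, and the claim is again preserved. Thus $z$ is the true best response. Also $u'(z)=s_i\le he^{N\zeta}$. Once every user has moved, the iterates therefore stay in a compact subset of $(0,\infty)^m$, and $\Phi$ increases to a limit along them.

Let $a$ be a limit point, and let $I=\{i:\partial_i\Phi(a)=0\}$. Suppose that some user is outside $I$. From each term of a subsequence converging to $a$, advance to the moment just before the next move of a user outside $I$. Any limit point $a'$ of these profiles agrees with $a$ outside $I$ and has $\Phi(a')=\Phi(a)$. By strict concavity $a'=a$. The next move then raises $\Phi$ by an amount bounded away from zero, infinitely often, which is impossible. So $\nabla\Phi(a)=0$ and $a=\lambda^\circ$.
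\end{IEEEproof}

A user might also try to exploit the frames by varying its rate in time. For large $N$ this gains little.

\begin{theorem}\label{t:vary}
Suppose that the other users keep the rates $\lambda^\circ_{-i}$, while user $i$ varies its rate arbitrarily and observes which fuses have blown. Its mean throughput exceeds its equilibrium throughput by at most $C\psi(L\bar p)/N$.
\end{theorem}
\begin{IEEEproof}
Fix a frame, and condition on the past and on the user's own randomness. A fuse outside $r_i$ blows at the start of the frame or not at all. As in Lemma \ref{l:br}, the probability that any of these blows is at most $1-e^{-\psi(L\bar p)/N}\le\psi(L\bar p)/N$. In that event the user's delivered rate is at most $C$.

Otherwise, its packets are delivered at time $t$ only if no fuse has blown so far. Its rate after that history is a fixed number $z(t)$, and delivery requires $\Theta_l\ge\Lambda_l^\circ-\lambda_i^\circ+z(t)$ for all $l\in r_i$. By (\ref{e:fuse}), the expected contribution at time $t$ is at most the throughput of the constant rate $z(t)$. This is at most the equilibrium throughput.
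\end{IEEEproof}

\section{Implementable Objectives}\label{s:char}

We now show that complete monotonicity is necessary, whatever the joint distribution of the ratings.

\begin{definition}
An objective $u$ is \emph{implementable} if the following holds for every network, all limits $c_l\ge1$ and every population of greedy users. There is a sequence of fuse schemes, each with an NE at which every user's utility is differentiable in its own rate, such that both the rates and the throughputs at these NE converge to $x^*$.
\end{definition}

The schemes may depend on the population, and the NE need not be unique. Differentiability excludes devices such as $\Theta_l\equiv c_l$, under which every positive Pareto efficient allocation is an NE and none is singled out.

\begin{theorem}\label{t:char}
An objective $u$ is implementable if and only if $g(s)=1/(s\,(u')^{-1}(s))$ is completely monotone. In particular, $\alpha$-fairness is implementable if and only if $\alpha\ge1$.
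\end{theorem}
\begin{IEEEproof}
$(\Longleftarrow)$ If $\psi$ is finite, apply Theorem \ref{t:main} with $\zeta\to0$. The utilities are differentiable at $\lambda^\circ$ because every $\Lambda_l<c_l$.

In general, put $f_\delta(s)=sg(s+\delta)=f(s+\delta)\,s/(s+\delta)$ for $\delta>0$. This function increases strictly from $0$ to $\infty$, so it defines an objective $u_\delta$. The function $g(\cdot+\delta)$ is bounded and completely monotone, so $u_\delta$ is implementable. As $\delta\to0$, $u_\delta'\to u'$ locally uniformly, and by strict concavity the optimal allocations converge to $x^*$. A diagonal sequence implements $u$.

$(\Longrightarrow)$ Fix $p>0$ and a large $n$. Take $n$ links, with one user for each nonempty set $r$ of links, and let $c_l=\sum_{r\ni l}1/f(|r|p)$. For large $n$ we have $c_l\ge1$. The allocation $x_r^*=1/f(|r|p)$ fills every link and satisfies $u'(x_r^*)=|r|p$. It therefore solves (\ref{e:num}), with multiplier $p$ on each link.

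At one of the given equilibria, let $P_r(t)=\Pr\{\Theta_l\ge\Lambda_l+t\ \forall l\in r\}$. User $r$ maximizes $(\lambda_r+t)P_r(t)$ at $t=0$. Hence along the sequence
\begin{equation}\label{e:slope}
-P_r'(0)=\frac{P_r(0)}{\lambda_r}=\frac{x_r}{\lambda_r^2}\longrightarrow f(|r|p).
\end{equation}
Let $H_t$ be the number of links with $\Theta_l\ge\Lambda_l+t$. The average of $P_r(t)$ over sets of size $k$ is $\bar P_k(t)=\E\binom{H_t}k/\binom nk$. For $t>0$ we have $H_t\le H_0$, and Pascal's rule gives
\begin{equation}\label{e:mix}
\frac{\bar P_k(0)-\bar P_k(t)}{k}=\frac1n\sum_{j=1}^n\Pr\{H_t<j\le H_0\}\,w_j(k),\qquad w_j(k)=\frac{\binom{j-1}{k-1}}{\binom{n-1}{k-1}} .
\end{equation}
Draw without replacement from $n-1$ balls, of which $j-1$ are white and the rest black. Then $w_j(k)$ is the probability that the first $k-1$ balls are white. For $k+d\le n$, inclusion-exclusion shows that $\sum_{v=0}^d(-1)^v\binom dvw_j(k+v)$ is the probability that the first $k-1$ are white and the next $d$ are black. This sum is therefore nonnegative.

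Divide (\ref{e:mix}) by $t$, let $t\downarrow0$, and use (\ref{e:slope}). Since $n$ is arbitrary, we obtain
\[
(1-\sigma_p)^dg(kp)\ge0\qquad\forall\,k\ge1,\ d\ge0,\ p>0,
\]
where $\sigma_pg(s)=g(s+p)$. Now $1-\sigma_{jp}=(1-\sigma_p)(1+\sigma_p+\dots+\sigma_p^{j-1})$. So $(1-\sigma_b)^dg(s)\ge0$ whenever $b/s$ is a positive rational, and by continuity for all $b,s>0$. By a theorem of Bernstein, a continuous function satisfying all these inequalities is completely monotone \cite[Ch.~IV]{Widder}.
\end{IEEEproof}

\section{Delay-Sensitive Users}\label{s:delay}

We return to the power utilities of \cite{GLK}, now with arbitrary exponents $\theta_i>0$ and an arbitrary network in which every link is used. Welfare is the geometric mean. In this section $x^*$ denotes a maximizer of welfare without dropping. It exists and is interior, since welfare tends to zero when a rate vanishes or a link saturates. The operator sets $c_l$ to the load of link $l$ under $x^*$, so the scheme needs these $L$ numbers. Units are again chosen so that $c_l\ge1$.

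\begin{theorem}\label{t:delay}
Run Algorithm \ref{alg} with $u=\log$ and these limits. Then an NE exists, and
\[
PoA\le e^\zeta\Big(1+4\zeta+\frac{\sqrt h\,L}m\Big).
\]
If each link may also hold packets so that its mean delay is always $1/(\mu_l-c_l)$, then the NE is unique and $PoA\le e^\zeta(1+4\zeta)$ for every $m$.
\end{theorem}
\begin{IEEEproof}
Put $d_l^*=1/(\mu_l-c_l)$ and $D_i^*=\sum_{l\in r_i}d_l^*$. Given that the fuses on $r_i$ are intact, let $A_{il}$ be the random total rate of the other users that reaches $l\in r_i$. The fuses are independent, and the offered loads outside $r_i$ do not involve $\lambda_i$. So the distribution of $A_{il}$ does not depend on $\lambda_i$. As long as $\Lambda_l\le c_l$ on $r_i$,
\[
D_i=\sum_{l\in r_i}\E\frac1{\mu_l-\lambda_i-A_{il}} .
\]
This is increasing and log-convex in $\lambda_i$, and
\begin{equation}\label{e:D}
D_i\le D_i^*,\qquad\frac{\partial\log D_i}{\partial\lambda_i}\le\max_{l\in r_i}d_l^*\le\frac{\sqrt h}{D_i^*}\sum_{l\in r_i}(d_l^*)^2 .
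\end{equation}
The last step uses the Cauchy--Schwarz inequality.

\emph{Existence.} Modify the game by using the ratings $\widetilde\Theta_l$, restricting rates to $[0,2C]$, and continuing each delay function beyond $c_l$ with constant logarithmic derivative. The modified utilities are continuous, and log-concave in the user's own rate. A game with compact interval strategy sets and continuous utilities that are quasi-concave in the own strategy has a pure NE \cite{Debreu}. At this NE $\lambda_is_i\le1$, by (\ref{e:der}) with $f(s)=s$. Hence every $\Lambda_l<c_l$, by Lemma \ref{l:kkt}(a). After any unilateral deviation, the true utility is either the modified utility or zero. So the profile is an NE of the true game.

\emph{Efficiency.} Take any NE. As in the proof of Theorem \ref{t:main}, we get $\lambda_is_i\le1$, $\Lambda_l<c_l$, $Q_i\ge e^{-\zeta}$ and
\begin{equation}\label{e:foc}
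\frac1{\lambda_i}=s_i+\theta_i\frac{\partial\log D_i}{\partial\lambda_i}.
\end{equation}
In particular $\sum_lp_l\Lambda_l\le m$. Splitting the links according to whether $\Lambda_l\ge c_l-2\zeta$ gives
\begin{equation}\label{e:one}
\sum_ix_i^*s_i=\sum_lp_lc_l\le\frac m{1-2\zeta}+LCe^{-N\zeta}\le m(1+4\zeta).
\end{equation}
The first-order conditions for $x^*$ read $1/x_i^*=\sum_{l\in r_i}p_l^*$, where $p_l^*=(d_l^*)^2\sum_{j:\,l\in r_j}\theta_j/D_j^*$. Thus $x_i^*\le1/p_l^*$ for $l\in r_i$, and (\ref{e:D}) yields
\begin{equation}\label{e:two}
\sum_ix_i^*\theta_i\frac{\partial\log D_i}{\partial\lambda_i}\le\sqrt h\sum_l\sum_{i:\,l\in r_i}\frac{\theta_i(d_l^*)^2}{D_i^*p_l^*}=\sqrt h\,L .
\end{equation}
Since $U_i\ge e^{-\zeta}\lambda_i(D_i^*)^{-\theta_i}$, the AM--GM inequality bounds the ratio by $\frac{e^\zeta}m\sum_ix_i^*/\lambda_i$. Now apply (\ref{e:foc})--(\ref{e:two}).

With constant delays the users are in effect greedy. Theorem \ref{t:main} gives uniqueness, and the term (\ref{e:two}) disappears.
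\end{IEEEproof}

On the populations $\mathcal P(n,1)$, fuses therefore achieve a PoA that tends to $1$ as $n\to\infty$ and $\zeta\to0$. By Theorem \ref{t:neg}(a), differentiable admissible independent dropping loses a polynomial factor on the same populations.

\section{Impact of Arrival Rate Estimation}\label{s:est}

A real router can only count packets. Divide each frame into $J$ slots of length $W$, and let user $i$ send a Poisson stream of rate $\lambda_i\in[0,2C]$. A fuse blows at the end of the first slot in which more than $W\Theta_l$ packets reach link $l$. We assume that transit times are negligible compared with a slot. Thus a packet passes a link if and only if it reaches the link and the fuse was intact at the start of the slot.

The throughput of user $i$ is $\lambda_i\widehat Q_i$, where the \emph{delivery ratio} $\widehat Q_i$ is the expected fraction of slots in which $r_i$ is intact. A profile is an \emph{$\eta$-NE} if no user can multiply its throughput by more than $e^\eta$. Every exact NE is an $\eta$-NE.

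\begin{theorem}\label{t:est}
Consider greedy users and $\alpha$-fairness with $\alpha\ge1$, and let $\kappa\in(0,1/2]$. There are $N,J,W$ and $1/\eta$, all polynomial in $\alpha,M,L,C,1/\zeta,1/\kappa$, such that for every population of at most $M$ users:

(a) $\lambda^\circ$ is an $\eta$-NE whose delivery ratios are all at least $\kappa$;

(b) at every $\eta$-NE whose delivery ratios are all at least $\kappa$, the throughputs are $5\zeta$-optimal and each user loses at most a fraction $2\zeta$ of its packets.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{a:est}. \end{IEEEproof}

Besides its clock and its source of randomness, a link stores one flag, one counter and one integer threshold of size at most $CW+1$. This takes $O(\log(\alpha MLC/(\zeta\kappa)))$ bits. The level $\kappa$ replaces our tie-breaking convention. The first slot of a frame is always delivered, and the theorem makes no claim about profiles in which users flood the network and lose nearly everything.

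\section{Conclusion}\label{s:end}

Oblivious routers can lead greedy users to an efficient and fair equilibrium in any fixed-route network, provided that drops are correlated. The joint distribution of the thresholds selects the fairness criterion, and complete monotonicity describes the criteria that can be implemented at differentiable equilibria. The cost is a common clock and rare outages that last a frame. Open questions include whether the clock can be removed, how short the frames can be made, and whether dropping alone can remove the term $\sqrt hL/m$ from Theorem \ref{t:delay}.

\appendices
\section{Proof of Lemma \ref{l:neg}}\label{a:neg}

\begin{IEEEproof}
The symbols $q_l,T_l,d_l$ without an argument denote equilibrium values. Let $k_l=\theta T_ld_l$, with $k_l=0$ if $\theta=0$. Let $a$ be the smallest rate in class 1 and $\Lambda_0$ the total rate of class 0. Then $S=\Lambda_0q_1$ is the class 0 traffic entering link 2, and $X=Sq_2$ is the class 0 throughput.

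\emph{Step 1: consequences of a small ratio.} Give each class a total rate of $1/4$, split equally, without dropping. Each user then has utility at least $4^{-1-\theta}$ divided by the size of its class. At the NE, each class has throughput at most $1$ and delay at least $1$. Applying AM--GM within each class gives
\[
R\ge4^{-1-\theta}\big(X(d_1+d_2)^{-\theta}\big)^{-1/(2+\omega)} .
\]
So $X\ge1/\Gamma$ and $(d_1+d_2)^\theta\le\Gamma$. It follows that $1+k_l\le K$, $S\ge1/\Gamma$ and $S/y_2=X/T_2\ge1/\Gamma$. Since $a\le y_1/n$ and $n>K$, we have $aq_1\le1/n<S/2$, and
\begin{equation}\label{e:a}
a(1+k_1)<y_1,\qquad S-aq_1\ge S/2\ge y_2/K .
\end{equation}

\emph{Step 2: $T_1(y_1+s)<T_1$ for all $s>0$.} Let the user with rate $a$ add $s$. This strictly increases its share of the output of link 1. If $T_1(y_1+s)=T_1$, its delay is unchanged and it gains, which is impossible. By continuity, $T_1(y_1+s)-T_1$ has a constant sign for $s>0$.

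Suppose the sign is positive. Since $q_1$ is nonincreasing, $T_1(y_1+s)\le T_1(1+s/y_1)$. For small $s$ the user's utility is therefore multiplied by at least
\[
\frac{1+s/a}{1+s/y_1}\Big(1-\frac{T_1d_1s}{y_1}\Big)^\theta .
\]
The derivative of this factor at $s=0$ is $1/a-(1+k_1)/y_1$, which is positive by (\ref{e:a}). This contradicts equilibrium.

\emph{Step 3: a class 0 user can lower the input of link 2 by $t$.} By Step 2, adding $s$ lowers the delay of link 1. The user with rate $a$ does not gain from it, so $(a+s)q_1(y_1+s)\le aq_1$. Hence
\[
\limsup_{s\to\infty}\,(\Lambda_0+s)\,q_1(y_1+s)\le aq_1 .
\]
Fix $0<t<y_2/K$. By (\ref{e:a}) and continuity, there is an $s>0$ with $(\Lambda_0+s)q_1(y_1+s)=S-t$.

Let a class 0 user add this $s$. Its share of the class 0 traffic does not fall, the delay of link 1 falls, and the input of link 2 becomes $y_2-t$. Write $\hat q,\hat T,\hat d$ for the values of $q_2,T_2,d_2$ at $y_2-t$. Since the user does not gain,
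\begin{equation}\label{e:long}
\Big(1-\frac tS\Big)\frac{\hat q}{q_2}\Big(\frac{d_1+d_2}{d_1+\hat d}\Big)^\theta\le1 .
\end{equation}

\emph{Step 4: the bound on $G$.} If $\hat d\ge d_2$, then $d_2/\hat d\le(d_1+d_2)/(d_1+\hat d)$. In this case, and also when $\theta=0$, (\ref{e:long}) gives $G(-t)\le(1-t/S)^{-1}\le(1-Kt/y_2)^{-1}$.

Otherwise $\theta>0$ and $\hat T<T_2$, so $\hat q/q_2\le(1-t/y_2)^{-1}$. Since $q_2$ is nonincreasing, $\hat T\ge T_2(1-t/y_2)$, and thus
\[
(d_2/\hat d)^\theta\le(1+T_2d_2t/y_2)^\theta\le e^{k_2t/y_2}\le(1-t/y_2)^{-k_2}.
\]
By Bernoulli's inequality, $G(-t)\le(1-t/y_2)^{-1-k_2}\le(1-Kt/y_2)^{-1}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{t:est}}\label{a:est}

\begin{IEEEproof}
Set
\[
\eta=\frac{\zeta^2}{30NC},\quad\delta=\frac{\kappa\eta}{100CMh},\quad\rho=\frac\delta{4N},\quad J=\Big\lceil\frac4\delta\Big\rceil,\quad W=\frac{8hJMC}{\delta\rho^2},
\]
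and $\tau=\exp(-\psi(e^{N\zeta})/N)$. Choose $N$ so that (\ref{e:N}) holds and $\tau\le\delta/4$. A polynomial $N$ suffices, because $h\le L$ and $\psi(e^{N\zeta})/N=\alpha e^{N\zeta/\alpha}/N\ge N^2\zeta^3/(6\alpha^2)$.

We first show that at every profile
\begin{equation}\label{e:unif}
|\widehat Q_i-Q_i|\le\delta .
\end{equation}
Let
\[
Q_i(t)=\Pr\{\widetilde\Theta_l\ge\Lambda_l+t\ \ \forall l\in r_i\}=\exp\big(-\psi(s_ie^{Nt})/N\big).
\]
Since $f\le\psi$, we have $|Q_i'(t)|\le\max_{y\ge0}ye^{-y/N}\le N$. Replacing $\widetilde\Theta$ by $\Theta$ changes this probability only if $\Lambda_l+t>c_l$ for some $l\in r_i$, and then $Q_i(t)\le\tau$.

In each slot, the number of packets sent by the users of link $l$ is Poisson with mean $W\Lambda_l\le2WMC$. Let $\mathcal E$ be the event that this number is within $W\rho$ of its mean for all $l\in r_i$ and all $J$ slots. By Chebyshev's inequality, $\mathcal E$ fails with probability at most $2hJMC/(W\rho^2)=\delta/4$.

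In the first slot each link counts all these packets, and in later slots it counts a subset. So on $\mathcal E$, in any slot after the first, the route is intact if $\Theta_l\ge\Lambda_l+\rho$ on $r_i$, and only if $\Theta_l\ge\Lambda_l-\rho$ on $r_i$. Hence $|\widehat Q_i-Q_i|\le1/J+\delta/4+N\rho+\tau\le\delta$.

(a) At $\lambda^\circ$ we have $\lambda_i^\circ=1/f(s_i)\ge1/f(h\bar p)\ge1/(4Mh)$, so $\lambda_i^\circ Q_i\ge1/(5Mh)$. By (\ref{e:unif}), at any profile $\lambda_i\widehat Q_i$ differs from $\lambda_iQ_i$ by at most $2C\delta$. This is at most an $\eta/20$ fraction of the value of $\lambda_iQ_i$ at $\lambda^\circ$. Since $\lambda_i^\circ$ maximizes $\lambda_iQ_i$, a deviation gains a factor of at most $(1+\eta/20)/(1-\eta/20)\le e^\eta$. Also $\widehat Q_i\ge e^{-\zeta}-\delta\ge\kappa$.

(b) Let $\lambda$ be such an $\eta$-NE. All rates are positive, because the first slot is always delivered. By (\ref{e:unif}), $Q_i\ge\kappa/2>\tau$, so $\Lambda_l\le c_l$ on $r_i$ and $\lambda_i\le C$.

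Put $F_i=\lambda_if(s_i)$ and $v=\zeta/(6NC)$. For $\lambda_i\le2C$,
\[
\frac{\partial\log(\lambda_iQ_i)}{\partial\log\lambda_i}=1-F_i,\qquad0\le\frac{\partial\log F_i}{\partial\log\lambda_i}=1+\frac{N\lambda_i}\alpha\le3NC .
\]
So changing $\log\lambda_i$ by at most $v$ changes $\log F_i$ by at most $\zeta/2$.

If $F_i>e^\zeta$, let user $i$ lower $\log\lambda_i$ by $v$. If $F_i<e^{-\zeta}$, let it raise $\log\lambda_i$ by $v$, which keeps its rate below $2C$. In both cases $\log(\lambda_iQ_i)$ rises by at least $v\zeta/4=5\eta/4$, and $Q_i$ stays above $\kappa/4$. By (\ref{e:unif}), $|\log(\widehat Q_i/Q_i)|\le\eta/20$ before and after the change. The logarithm of the true throughput thus rises by more than $\eta$, a contradiction.

Hence $e^{-\zeta}\le F_i\le e^\zeta$ for all $i$, and Lemma \ref{l:kkt} applies. Part (a) of that lemma gives feasibility and $\widehat Q_i\ge e^{-\zeta-\eta/20}\ge e^{-2\zeta}$. Part (b) then shows that the throughputs are $5\zeta$-optimal.
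\end{IEEEproof}

\end{document}
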